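# Structural Identifiability of Presence-Only Poisson Point Process Models with Arbitrary Ecological Covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

Presence-only records are often modeled by a Poisson point process with a log-linear ecological intensity, thinned by a logistic observation probability. Mottier et al. (2026) proved that the two factors can be separated when the intensity is constant and a single thinning covariate takes four values. Here, we treat any number of intensity and thinning covariates, related to each other in any way. With one thinning covariate and $m$ intensity covariates, we show that $2m+5$ values identify almost every parameter from a single year, up to a known sign reflection, whereas $2m+1$ values need not. We extend this bound to several thinning covariates and characterize those that work with every intensity model. We then show that temporal replication removes the dependence on $m$. Four values in each of three years suffice for every nonzero thinning slope and almost all yearly intercepts, and neither number can be reduced.

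**Keywords:** Generic identifiability; Poisson-logit model; Species distribution model; Temporal replication.

## 1 Introduction

Opportunistic records show where a species was reported, which depends both on where it lives and on where people look. Point process models (Warton and Shepherd 2010) represent the second effect by thinning. A common specification uses a log link for the ecological intensity and a logit link for the observation probability (Dorazio 2014). The data depend only on the product of the two, so absolute abundance can be estimated only if this product determines its factors.

Several partial answers are available. Lele and Keim (2006) and Sólymos and Lele (2016) require that no two observation probabilities in the model be proportional. The latter separate the factors by varying the thinning covariates while the ecological covariates are held fixed, which is rarely possible on a map. For the equivalent Poisson-logit regression, Papadopoulos and Santos Silva (2012) found that reversing the signs of the logit coefficients can be compensated by the intensity when covariates are shared. They proposed sign or exclusion restrictions as a remedy (see also Brennan et al. 2021). Such restrictions remove this symmetry, but other ambiguities may remain. Recent theorems for related models assume that the continuous covariates fill an open set (Morozov 2026, Tomo et al. 2026). General results for analytic models concern generic or random design points (Sontag 2002, Alberti et al. 2026), and do not cover a prescribed map.

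The closest result is that of Mottier et al. (2026, Section 2.4). They prove identifiability for a constant intensity and one thinning covariate that has a nonzero slope and at least four values. They give no criterion for several covariates, and their spatio-temporal statement assumes that each year is identifiable by itself.

Here, we give conditions that hold whatever the relationship between the two sets of covariates. After defining the model (Section 2), we prove three results (Section 3). Theorem 1 extends the constant-intensity result to several thinning covariates. The main results are Theorem 2, for arbitrary covariates in one year, and Theorem 3, for several years of which none need be identifiable alone. We then show how far the hypotheses are necessary (Section 4).

## 2 Model

### 2.1 Species distribution model

Let $D\subset\mathbb R^2$ have finite positive area. The records form a Poisson point process on $D$ with intensity $\lambda p$, where

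$$\log\lambda(s)=\beta_0+\beta\cdot x(s),\qquad \operatorname{logit}p(s)=\alpha_0+\alpha\cdot w(s).$$

The covariates $x=(x_1,\dots,x_m)$ and $w=(w_1,\dots,w_q)$ are bounded and measurable, with $m\ge0$ and $q\ge1$. Put $\theta=(\alpha_0,\alpha)$, $z=(1,w)$ and $h(u)=-\log(1+e^{-u})$. Then

$$\log(\lambda p)=\beta_0+\beta\cdot x+h(\theta\cdot z).\tag{1}$$

Let $\Sigma$ be the support of the law of $(x(s),w(s))$ for $s$ uniform on $D$. Its projection $S\subset\mathbb R^q$ is the set of *values* of $w$. For a raster, these are the distinct cell values. Two parameters give the same law exactly when their functions (1) agree on $\Sigma$.

We assume that $1,x_1,\dots,x_m$ are linearly independent on $\Sigma$, and likewise $1,w_1,\dots,w_q$. Both assumptions are necessary for identifiability in this model. We assume nothing about the relationship between $x$ and $w$.

### 2.2 Spatio-temporal extension

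For years $t=1,\dots,T$, the processes are independent and

$$\log\lambda_t(s)=\beta_{0,t}+\beta\cdot x(s,t),\qquad \operatorname{logit}p_t(s)=\alpha_{0,t}+\alpha\cdot w(s,t).$$

The slopes are shared and all $2T$ intercepts are free. The assumptions of Section 2.1 are made in each year, with support $\Sigma_t$.

### 2.3 Model identifiability

Let $V$ be the space of functions of $w$ on $S$ that agree on $\Sigma$ with an affine function of $x$. It contains the constants, and we write $\dim V=m_0+1$, so that $m_0\le m$. Define

$$\theta\sim\theta'\iff h(\theta\cdot z)-h(\theta'\cdot z)\in V.$$

By (1), the parameters with the same law as $(\theta,\beta_0,\beta)$ correspond one-to-one to the $\theta'\sim\theta$. Identifiability therefore depends on $\theta$ only.

Since $h(u)-h(-u)=u$, we have $\theta\sim-\theta$ exactly when $\alpha\cdot w\in V$. This is the reflection of Papadopoulos and Santos Silva (2012). We call $\theta$ *identifiable up to reflection* if $\theta'\sim\theta$ implies $\theta'=\pm\theta$.

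In the spatio-temporal model, the same term means that the law determines $(\alpha_{0,1},\dots,\alpha_{0,T},\alpha)$ up to one overall sign. The negative sign is possible exactly when there is a vector $\delta$ such that $\alpha\cdot w+\delta\cdot x$ is spatially constant in every year.

For arbitrary $x$, some exceptional parameters are unavoidable, because the covariate $x_1=h(\theta\cdot z)-h(\theta'\cdot z)$ confounds any prescribed pair. Below, "almost every" and "null" refer to Lebesgue measure and apply to the true parameter. The competing parameter is unrestricted.

We use three standard facts.

- **(F1)** The zero set of a nonzero real-analytic function on a connected open set is null. The common zero set of finitely many analytic functions on an open set is a countable union of connected analytic submanifolds (Bierstone and Milman 1988).
- **(F2)** A $C^1$ map from an open subset of $\mathbb R^k$ to $\mathbb R^l$ sends null sets to null sets if $k=l$, and has a null image if $k<l$.
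- **(F3)** For distinct real $b_j$ and nonzero real polynomials $P_j$, the function $\sum_jP_j(u)e^{b_ju}$ has fewer than $\sum_j(1+\deg P_j)$ real zeros (Pólya and Szegő 1976, Part Five). In particular, $k$ distinct exponentials are linearly independent on any $k$ points.

## 3 Structural identifiability

### 3.1 Case 1: the intensity cannot reproduce a nonconstant function of $w$

We first suppose that $m_0=0$. This includes constant intensity. For a raster, it means that the intensity covariates remain linearly independent after centering within each value of $w$.

**Theorem 1.** *Let $m_0=0$. If some value of $w$ lies in the interior of the convex hull of $S$, then every parameter with $\alpha\ne0$ is identifiable. When $|S|\le q+2$, this condition is also necessary for that conclusion.*

For $q=1$, the condition is that $w$ takes at least three values, so the theorem contains that of Mottier et al. (2026). We do not claim this particular count as new, as the scaled logistic curve has also been studied for misclassified responses (Xia and Gustafson 2018).

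*Proof.* Let $\theta\sim\theta'$, $u=\theta\cdot z$ and $u'=\theta'\cdot z$. Then $1+e^{-u}=k(1+e^{-u'})$ on $S$ for some $k>0$. If $k=1$, then $\theta=\theta'$. We show that $k\ne1$ forces $\alpha=\alpha'=0$. By symmetry we may take $k>1$, and the equation becomes

$$(k-1)e^{u}+ke^{u-u'}=1\quad\text{on }S.$$

The interior value is a convex combination, with positive weights, of finitely many values that affinely span $\mathbb R^q$. Apply Jensen's inequality to both exponentials with these weights. The display forces equality in both. Hence $u$ and $u-u'$ are constant, and $\alpha=\alpha'=0$.

Conversely, suppose that $|S|\le q+2$ and that no value is interior. It suffices to find a nonconstant $\pi:S\to(0,1)$ with $\log\pi$ and $\log(1-\pi)$ affine in $w$. Indeed, $u=\log\pi$ and $u'=\log\{2\pi/(1-\pi)\}$ then satisfy $1+e^{-u}=2(1+e^{-u'})$.

If $|S|=q+1$, every function on $S$ is affine. If $|S|=q+2$, the affine functions form a hyperplane $c^\perp$, with $\sum_i c_i=0$. If some $c_i=0$, take $\pi_i=1/3$ and $\pi=1/2$ elsewhere. Otherwise each sign occurs at least twice in $c$, since a sign occurring once would give an interior value.

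On the two sign classes, put $\log\pi=-1+\varepsilon_\pm\xi_\pm$, where $\xi_\pm\ne0$ has mean zero for the weights $|c_i|$. Then $\log\pi\perp c$. The weighted mean of $\log(1-\pi)$ on each class is continuous in $\varepsilon_\pm$ and equals $\log(1-e^{-1})$ at zero. It is smaller for small $\varepsilon_\pm>0$, by strict concavity of $\log(1-e^u)$. The intermediate value theorem gives $\varepsilon_+,\varepsilon_->0$ for which the two means agree, that is, $\log(1-\pi)\perp c$. ∎

### 3.2 Case 2: arbitrary covariates in a single year

Call a set of values *split* if its vectors $z$ lie in $A\cup B$ for some decomposition $\mathbb R^{q+1}=A\oplus B$ into nonzero subspaces. Let $\kappa$ be the least number of values whose removal leaves $S$ split, with $\kappa=\infty$ if no finite number suffices. In matroid language, $\kappa$ measures how robustly the vectors are connected and spanning.

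Values are in *general position* if any $q+1$ of them are affinely independent. A split set contains at most $\dim A+\dim B=q+1$ such values. Thus $n$ values in general position give $\kappa\ge n-q-1$. For $q=1$, we have $\kappa=|S|-2$.

**Theorem 2.** *If $\kappa\ge2m_0+3$, then almost every $\theta$ is identifiable up to reflection. In particular, this holds for any $m$ intensity covariates when $w$ takes $2m+q+4$ values in general position.*

*Under this condition, almost every $\theta$ is identifiable if some $w_j$ is not an affine function of $x$. Otherwise, for almost every $\theta$, exactly two parameters give the same law.*

We will use the following description: a set is split if and only if all its vectors $z$ are eigenvectors of one real non-scalar matrix. In one direction, take the projection onto $A$ along $B$. In the other, take for $A$ an eigenspace and for $B$ a complement containing the remaining real eigenspaces.

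The proof compares the tangent spaces of the model at two confounded parameters, a device familiar from tensor identifiability (Chiantini and Ottaviani 2012). The main step is the next lemma, which eliminates the competing observation probabilities.

**Lemma 1.** *Suppose that $S$ is finite, with vectors $z_1,\dots,z_n$, and that $V\subset\mathbb R^n$ is a subspace with $2\dim V<\kappa$. There is an open set $G\subset\mathbb R^{q+1}$ with null complement that has the following property. If $\theta\in G$, and a matrix $M$ and a vector $v\in\mathbb R^n$ satisfy*

$$\big(h'(\theta\cdot z_i)\,\xi\cdot Mz_i-v_i\,\xi\cdot z_i\big)_{i\le n}\in V\quad\text{for all }\xi\in\mathbb R^{q+1},\tag{2}$$

*then $M$ is scalar.*

*Proof.* For $\xi,\zeta\in\mathbb R^{q+1}$, put

$$Q_i^{\xi,\zeta}(M)=(\zeta\cdot z_i)(\xi\cdot Mz_i)-(\xi\cdot z_i)(\zeta\cdot Mz_i),\qquad V_{\xi,\zeta}=(\zeta\cdot z)V+(\xi\cdot z)V,$$

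where products of vectors are coordinatewise. Multiply (2) for $\xi$ by $\zeta\cdot z$, multiply (2) for $\zeta$ by $\xi\cdot z$, and subtract. The vector $v$ cancels, and we obtain

$$\sum_ic_i\,h'(\theta\cdot z_i)\,Q_i^{\xi,\zeta}(M)=0\quad\text{for all }\xi,\zeta\text{ and all }c\perp V_{\xi,\zeta}.\tag{3}$$

This system is linear in $M$ and is solved by the scalar matrices. Let $G$ be the set of $\theta$ for which it has no nonzero solution of trace zero. Then $G$ has the stated property.

The equations are indexed independently of $\theta$, and their coefficients are analytic in $\theta$. At a point of $G$, some square subsystem on the trace-zero matrices has nonzero determinant. Thus $G$ is open, and by (F1) its complement is null provided $G$ is nonempty.

Suppose that $G$ is empty. Choose $\theta_*$ such that the numbers $\gamma_i=\theta_*\cdot z_i$ are positive and distinct. For each integer $k\ge1$, let $M_k$ solve (3) at $k\theta_*$, with trace zero and norm one. Along a subsequence, $M_k$ converges to a non-scalar matrix $M$.

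Let $I$ be the set of $i$ for which $z_i$ is not an eigenvector of $M$. The remaining values are split, so $|I|\ge\kappa$. For $i\in I$, $Q_i^{\xi,\zeta}(M)$ is a nonzero polynomial in $(\xi,\zeta)$. Fix $(\xi,\zeta)$ at which none of these polynomials vanishes. Since $\dim V_{\xi,\zeta}\le2\dim V<|I|$, some nonzero $c\perp V_{\xi,\zeta}$ is supported in $I$.

Let $j$ minimize $\gamma_i$ over the support of $c$. As $h'(u)=1/(1+e^u)$, the ratio $h'(k\gamma_i)/h'(k\gamma_j)$ tends to zero for every other $i$ in that support. Divide equation (3) for $M_k$ by $h'(k\gamma_j)$ and pass to the limit. This gives $c_jQ_j^{\xi,\zeta}(M)=0$, a contradiction. ∎

*Proof of Theorem 2.*

*Step 1: reduction to finitely many values.* We claim that a set with $\kappa\ge k$ has a finite subset with $\kappa\ge k$. The matrices having a given $z$ as an eigenvector form a linear space. An intersection of such spaces equals the intersection of finitely many of them, which proves the claim for $k=1$.

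For larger $k$, take a finite non-split subset $S_1$. For each $\omega\in S_1$, take by induction a finite $S_\omega\subset S\setminus\{\omega\}$ with $\kappa\ge k-1$. Now delete $k-1$ values from the union of these sets. Either $S_1$ is untouched, or some $\omega\in S_1$ is deleted and $S_\omega$ loses at most $k-2$ values. In both cases the remainder is not split.

Restricting functions to a subset preserves confounding and does not increase $\dim V$. We may therefore assume that $S$ is finite and use Lemma 1.

*Step 2: local inversion.* Let $\Phi(\theta)$ be the class of $(h(\theta\cdot z_i))_i$ in $\mathbb R^n/V$, so that $\theta\sim\theta'$ means $\Phi(\theta)=\Phi(\theta')$. If $\theta\in G$ and $d\Phi(\theta)\eta=0$, then (2) holds with $v=0$ and $M=\eta\eta^{\mathsf T}$. This matrix is scalar and has rank at most one, so $\eta=0$. Hence $d\Phi$ is injective on $G$.

We can thus cover $G$ by countably many open sets $U\subset G$, each with a linear map $P:\mathbb R^n/V\to\mathbb R^{q+1}$ such that $P\Phi|_U$ is an analytic diffeomorphism onto an open set. Define the analytic map

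$$\psi=(P\Phi|_U)^{-1}\circ P\Phi\quad\text{on the open set }(P\Phi)^{-1}(P\Phi(U)).$$

If $\theta\in U$ and $\theta'\sim\theta$, then $\theta=\psi(\theta')$ and $\theta'$ is a zero of $\Phi\circ\psi-\Phi$.

The domain of $\psi$ has countably many connected components $O$. If $\Phi\circ\psi-\Phi$ is not identically zero on $O$, then $O$ contributes a null set of $\theta$, by (F1) and (F2). It remains to prove that $\psi=\pm\mathrm{id}$ on any component where $\Phi\circ\psi=\Phi$.

*Step 3: $\psi$ is affine.* Differentiating this identity at $\theta'$ gives (2), with $\theta=\psi(\theta')\in G$, $M=d\psi(\theta')^{\mathsf T}$ and $v_i=h'(\theta'\cdot z_i)$. Thus $d\psi=\mu(\theta')\,\mathrm{Id}$. For each $j$, choose $k\ne j$. Then

$$\partial_j\mu=\partial_j\partial_k\psi_k=\partial_k\partial_j\psi_k=0.$$

Hence $\psi(\theta')=\mu\theta'+\eta$ on $O$, with $\mu$ and $\eta$ constant.

*Step 4: $\mu=\pm1$ and $\eta=0$.* Put $g_i(u)=h(\mu u+\eta\cdot z_i)-h(u)$. By analyticity, for every $c\perp V$,

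$$\sum_ic_i\,g_i(\theta'\cdot z_i)=0\quad\text{for all }\theta'\in\mathbb R^{q+1}.$$

We use a classical argument for ridge functions (see Diaconis and Shahshahani 1984). Fix $j$ with $c_j\ne0$. For each $i\ne j$, differentiate once in a direction orthogonal to $z_i$ but not to $z_j$. This gives $g_j^{(n-1)}=0$, so $g_j$ is a polynomial. Its derivative is bounded, and therefore

$$\mu^2h''(\mu u+\eta\cdot z_j)=h''(u)\quad\text{for all }u.$$

The function $-h''$ is positive and has a unique maximum, at zero. It follows that $\mu^2=1$ and $\eta\cdot z_j=0$.

A vector $c\perp V$ with $c_j\ne0$ exists unless $V$ contains the $j$th coordinate vector. This excludes at most $\dim V<\kappa$ indices. The other $z_j$ are not split, so they span $\mathbb R^{q+1}$, and $\eta=0$.

Finally, $\{\alpha:\alpha\cdot w\in V\}$ is a proper subspace unless every $w_j$ belongs to $V$. This gives the last two assertions. ∎

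**Corollary.** *Fix $w$. The following are equivalent:*

1. *For every finite family of intensity covariates, almost every $\theta$ is identifiable up to reflection.*
2. *$\kappa=\infty$.*

*Proof.* Theorem 2 shows that 2 implies 1. If $\kappa<\infty$, only a finite set $F$ of values has $z\notin A\cup B$, for some decomposition $A\oplus B$. These values are isolated in $S$. Choose $x$ so that $V$ is spanned by $1$, the $w_j$ and the indicators of the values in $F$.

Let $P$ be the projection onto $B$ along $A$, and define $\theta'$ by $\theta'\cdot z=\theta\cdot(z-2Pz)$. Then $h(\theta\cdot z)-h(\theta'\cdot z)=\theta\cdot Pz$ on $A\cup B$, so $\theta'\sim\theta$. Moreover, $\theta'\ne\pm\theta$ for almost every $\theta$. ∎

### 3.3 Case 3: arbitrary covariates with temporal replication

With several years, the required number of values no longer grows with $m$.

**Theorem 3.** *Consider the spatio-temporal model with any number of intensity covariates.*

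*(a) Let $q=1$ and $T\ge3$, and suppose that $w$ takes at least four values in each year. For every $\alpha\ne0$ and almost every $(\alpha_{0,1},\dots,\alpha_{0,T})$, the parameter is identifiable up to reflection, whatever the intensity coefficients.*

*(b) Let $q\ge1$ and $T\ge q+3$, and suppose that $w$ takes $3q+3$ values in general position in each year. Then the same conclusion holds for almost every $\alpha$.*

In particular, the conclusion holds with probability one when the thinning intercepts are independent Gaussian random effects with positive variance.

Fix $\alpha\ne0$ and use primes for a competing parameter. Choose a finite set $F_t\subset\Sigma_t$ that contains points with the assumed values of $w$, and $m+1$ points with affinely independent values of $x$. Put

$$y=e^{-\alpha\cdot w},\quad y'=e^{-\alpha'\cdot w},\quad r_t=e^{-\alpha_{0,t}},\quad r_t'=e^{-\alpha'_{0,t}},\quad\delta=\beta-\beta',\quad f=e^{\delta\cdot x}.$$

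Equality of the thinned intensities implies

$$1+r_ty\ \propto\ f\,(1+r_t'y')\quad\text{on }F_t.\tag{4}$$

In $\mathbb R^{F_t}$, let $Y=\operatorname{span}(1,y)$ and $Y'=\operatorname{span}(1,y')$. Call year $t$ *degenerate* for $(\delta,\alpha')$ if $Y\subset fY'$.

**Lemma 2.** *In a degenerate year, either $\alpha'=\alpha$ and $f\propto1$, or $\alpha'=-\alpha$ and $f\propto y$. This holds for every $\alpha\ne0$ in case (a), and for almost every $\alpha$ in case (b).*

*Proof.* Since $\dim Y=2$, degeneracy gives $Y=fY'$ and $\alpha'\ne0$. Hence there are constants $A,B,C,E$ such that

$$f=A+By>0,\qquad(A+By)\,y'=C+Ey,\qquad AE\ne BC.\tag{5}$$

It suffices to show that $AC=BE=0$. Then $B=C=0$ or $A=E=0$, which gives the two alternatives.

In case (a), apply (F3) to $Ay'+Byy'-C-Ey=0$. If $\alpha'\ne\pm\alpha$, the four exponents are distinct and all coefficients vanish, which is impossible. If $\alpha'=\alpha$, we obtain $B=C=0$. If $\alpha'=-\alpha$, we obtain $A=E=0$.

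In case (b), let $W$ be the space of affine functions of $w$ on $F_t$. We first show that the sum $W+yW+y^2W$ is direct for almost every $\alpha$. Consider the determinant with rows $(z_i,y_iz_i,y_i^2z_i)$ at the $3q+3$ values. Its Laplace expansion runs over the partitions $(I_0,I_1,I_2)$ into sets of size $q+1$. By general position, each term is a nonzero constant times $\prod_{I_1}y_i\prod_{I_2}y_i^2$.

Let $\alpha$ tend to infinity along a ray on which the $y_i$ are distinct. One term dominates, namely that with the largest $y_i$ in $I_2$ and the smallest in $I_0$. The determinant is therefore not identically zero, and (F1) applies.

Now consider the solutions $(\alpha,\alpha',A,B,C,E)$ of $(A+By)y'=C+Ey$ in the open set where the sum is direct, $A+By>0$, $AE\ne BC$ and $(AC,BE)\ne(0,0)$. By (F1), they form countably many connected manifolds. Differentiate

$$-\alpha'\cdot w=\log(C+Ey)-\log(A+By)$$

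along one of these manifolds, writing dots for derivatives, and clear denominators. This gives

$$(A+By)(C+Ey)\,\dot\alpha'\cdot w-(AE-BC)\,y\,\dot\alpha\cdot w\in\operatorname{span}(1,y,y^2).$$

The components in $W$ and $y^2W$ give $AC\dot\alpha'=BE\dot\alpha'=0$, so $\dot\alpha'=0$. The component in $yW$ then gives $\dot\alpha=0$. Thus $\alpha$ is constant on each manifold, and only countably many further slopes must be excluded. ∎

*Proof of Theorem 3.* Fix a slope $\alpha$ covered by Lemma 2. We show that the vectors $(r_1,\dots,r_T)$ admitting a competitor other than the identity or the reflection lie in a null set.

*Step 1: a nondegenerate year determines its intercept.* Let $\Pi$ be the orthogonal projection of $\mathbb R^{F_t}$ onto $(fY')^\perp$. By (4), $\Pi1+r_t\Pi y=0$. If the year is not degenerate, then $\Pi y\ne0$, and

$$r_t=R_t(\delta,\alpha'):=-\frac{\langle\Pi1,\Pi y\rangle}{\|\Pi y\|^2}.\tag{6}$$

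The function $R_t$ is smooth on the open set where $\alpha'\ne0$ and $\Pi y\ne0$. For any fixed $\alpha'$, including zero, it is smooth in $\delta$ where $\Pi y\neq0$.

*Step 2: competitors with a degenerate year.* By Lemma 2 and the choice of $F_t$, only finitely many pairs $(\delta,\alpha')$ make some year degenerate. Fix such a pair. If another year $t$ is not degenerate, then (6) fixes $r_t$, which gives a null set.

If all years are degenerate, Lemma 2 and (4) give either $\alpha'=\alpha$ and $r_t'=r_t$ for all $t$, or $\alpha'=-\alpha$ and $r_t'=1/r_t$ for all $t$. These are the identity and the reflection. From now on, no year is degenerate.

*Step 3: the first year eliminates the intensity slopes.* Take logarithms in (4) at the $m+1$ points of $F_1$ with affinely independent $x$, and solve for $\delta$. We obtain

$$\delta=\Delta(r_1,\alpha)-\Delta(r_1',\alpha'),\qquad\Delta(r,a)=\sum_jb_j\log(1+re^{-a\cdot\omega_j}).\tag{7}$$

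Here the $\omega_j$ are the distinct values of $w$ at these points, and the vectors $b_j\in\mathbb R^m$ depend only on the covariates. By (6) and (7),

$$(r_1,\dots,r_T)=\Psi(r_1,r_1',\alpha'):=\big(r_1,R_2(\delta,\alpha'),\dots,R_T(\delta,\alpha')\big).$$

The map $\Psi$ has $q+2$ real arguments, whatever $m$ is. Treating $\alpha'=0$ separately, (F2) shows that its image is null when $T\ge q+3$. This dimension count, in the spirit of Sontag (2002), proves (b).

*Step 4: three years suffice when $q=1$.* By Step 3, we may take $T=3$. Each of the slopes $\alpha'\in\{0,\alpha,-\alpha\}$ leaves two free arguments in $\Psi$ and contributes a null set. We therefore consider competitors with $\alpha'\notin\{0,\pm\alpha\}$.

Restrict all functions to four points of $F_2$ with distinct values of $w$. Put

$$\phi(r_1)=e^{\Delta(r_1,\alpha)\cdot x},\qquad g=e^{\Delta(r_1',\alpha')\cdot x},$$

so that $f=\phi/g$. Equation (4) for year 2 implies

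$$J(r_1,r_1',\alpha'):=\det(g,\ gy,\ \phi,\ \phi y')=0.$$

The function $J$ is analytic on $(0,\infty)^2\times\mathbb R$. If it is not identically zero, its zero set is null, and so is the image of that set under $\Psi$.

Suppose instead that $J\equiv0$. As $r_1'\to0$ we have $g\to1$, so $\det(1,y,\phi,\phi y')=0$ for every $\alpha'$. By (F3), the vectors $\phi y'$ span $\mathbb R^4$ as $\alpha'$ varies. Hence $\phi(r)\in Y$ for all $r$. We claim that also $g\in Y'$ whenever $\alpha'\neq0$. There are two possibilities.

- Suppose that $\phi(r)\propto1$ for every $r$. The functions $r\mapsto\log(1+re^{-\alpha\omega_j})$ are linearly independent, since their derivatives have distinct poles. Thus each $b_j\cdot x$ is constant on the four points, and $g\propto1$.

- Otherwise, $\phi$ takes infinitely many directions in the plane $Y$, because it is continuous and tends to $1$ as $r\to0$. The quadratic form $v\mapsto\det(g,gy,v,vy')$ then vanishes on $Y$. Taking $v=y-y_i$ gives a nontrivial relation
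$$g\,(A+By)=(y-y_i)(C+Ey').$$
Evaluation at point $i$ gives $A=-By_i$. Hence $Bg=C+Ey'$ at the other three points. Here $B\ne0$, since otherwise all four coefficients would vanish. Any three of the points $(y_j',g_j)$ are therefore collinear. The $y'_j$ are distinct, so $g\in Y'$.

Both $\phi(r_1)=fg$ and $1+r_2y$ now belong to $Y\cap fY'$. Lemma 2(a) uses only four points with distinct values of $w$, so this intersection has dimension at most one when $\alpha'\ne\pm\alpha$. Thus $1+r_2y\propto\phi(r_1)$. This closed condition allows at most one $r_2$ for each $r_1$, and so defines a null set. ∎

*Remark.* If the covariates do not change with time, the exceptional set in (a) is explicit. When $\alpha_{0,1}\ne\alpha_{0,2}$, the vectors $1+r_1y$ and $1+r_2y$ span $Y$. Then (4) makes every year degenerate, and Step 2 applies. Two years with different thinning intercepts therefore suffice in this special case.

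## 4 Sharpness

### 4.1 A single year can require twice as many values as intensity covariates

*For all $m,q\ge1$, there are covariates with $\kappa=2m-1$ for which almost no $\theta$ is identifiable up to reflection.*

Let $S$ consist of the $2m$ points $(\pm j,0,\dots,0)$, $1\le j\le m$, and a set $S_0$ in the hyperplane $w_1=0$. For $q=1$, take $S_0=\{0\}$. For $q\ge2$, take $2m+q-1$ points of which any $q$ are affinely independent. Let $x_j=w_1^{2j-1}$ for $1\le j\le m$.

Obtain $\theta'$ from $\theta$ by reversing the sign of $\alpha_1$ only. The difference $h(\theta\cdot z)-h(\theta'\cdot z)$ vanishes on $S_0$ and is odd on the first axis. By interpolation it is a linear combination of the $x_j$. So $\theta'\sim\theta$, and $\theta'\ne\pm\theta$ whenever $\alpha_0\alpha_1\ne0$.

It remains to compute $\kappa$, which is immediate for $q=1$. For $q\ge2$, deleting $2m-2$ values leaves at least $q+1$ points of $S_0$ and two points outside it. If the remainder were split, general position would force the vectors from $S_0$ into a single part, of dimension $q$. The other part would be a line, which cannot contain both remaining vectors. On the other hand, deleting all but one point outside $S_0$ leaves a split set. Hence $\kappa=2m-1$.

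### 4.2 Three values do not suffice, however many years are observed

Take three cells with $w=0,1,2$ and $x=(w,w^2)$ in every year. *No parameter with $\alpha\ne0$ is even locally identifiable.*

In $\mathbb R^3$, the plane $Y$ has a normal vector $c(\alpha)$ that is continuous in $\alpha\neq0$ and has no zero coordinate. For $\alpha'$ near $\alpha$, the vector $f=c(\alpha')/c(\alpha)$ is close to $1$ and satisfies $fY'=Y$. Thus

$$1+r_ty=f\,(A_t+B_ty'),$$

where $(A_t,B_t)$ is close to $(1,r_t)$ and hence positive. Every function on the three cells, including $\log f$, is affine in $x$. We obtain a parameter with slope $\alpha'$, with $r'_t=B_t/A_t$, and with the same thinned intensity in all $T$ years.

### 4.3 Two years do not suffice

*With four values per year and $T=2$, identifiability up to reflection can fail on an open set of parameters.*

Take four cells with $w=0,1,2,3$, and let $m=3$. On cell 0, put $x=0$. On cell $j\geq1$, let $x$ be the $j$th row of the identity matrix in year 1, and of an invertible matrix $L$ in year 2. Write $a_t=\alpha_{0,t}$ and $H(a,\alpha)=(h(a+\alpha j)-h(a))_{j=1,2,3}$. After eliminating the intensity coefficients, two sets of thinning coefficients are confounded exactly when

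$$L\{H(a_1,\alpha)-H(a_1',\alpha')\}-H(a_2,\alpha)+H(a_2',\alpha')=0.\tag{8}$$

Put

$$v_1=H(a,1)-H(2a,2),\qquad v_2=\partial_1H(2a,2),\qquad v_3=\partial_2H(2a,2).$$

As $a\to\infty$, the vectors $e^av_1$, $e^{2a}v_2$ and $e^{2a}v_3$ converge to $(1-e^{-j})_j$, $(e^{-2j}-1)_j$ and $(je^{-2j})_j$. These limits are linearly independent by (F3). Fix $a$ large enough that $v_1,v_2,v_3$ is a basis, and define

$$Lv_1=v_1,\qquad Lv_2=v_1+v_2,\qquad Lv_3=2v_3.$$

Equation (8) holds at $(a_1,a_2,\alpha)=(a,a,1)$ and $(a_1',a_2',\alpha')=(2a,2a,2)$. Its derivatives in the three primed variables are $-v_1-v_2$, $v_2$ and $-v_3$, which form a basis. By the implicit function theorem, every $(a_1,a_2,\alpha)$ near $(a,a,1)$ has a competitor with slope near 2.

## 5 Discussion

Structural identifiability of almost every parameter can be guaranteed with very little knowledge of how the two sets of covariates are related. It is enough to count values of the thinning covariates, and to check one linear condition that excludes the reflection. For example, the coypu model of Mottier et al. (2026) has six intensity covariates and one thinning covariate. For a model of this form, Theorem 2 asks for 17 values in one year, and Theorem 3 asks for four values in each of three years. The single-year result also holds for the probit and complementary log-log links, with no reflection (Appendix A).

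The two numbers in Theorem 3(a) are optimal. For Theorem 2, we have shown only that the least sufficient value of $\kappa$ lies between $2m$ and $2m+3$. We do not claim that the constants in Theorem 3(b) are optimal.

These results assume that the links are correctly specified, and they do not address precision. Low observation probabilities can still make the intercepts hard to estimate, and estimates of absolute abundance remain sensitive to the assumed link (Hastie and Fithian 2013, Knape and Korner-Nievergelt 2015).

## Appendix A. Other link functions

*With a probit or complementary log-log link for $p$, the condition $\kappa\ge2m_0+3$ makes almost every $\theta$ identifiable, even if all covariates are shared.*

Let $h$ be the logarithm of the inverse link. It is analytic, $h'>0$, and $h'(k\gamma)/h'(k\gamma')\to0$ as $k\to\infty$ whenever $\gamma>\gamma'>0$. The proofs of Lemma 1 and Theorem 2 therefore apply up to the point in Step 4 where $g(u)=h(\mu u+b)-h(u)$ is shown to be a polynomial, with $b=\eta\cdot z_j$.

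The value $\mu=0$ is impossible, since $h$ is not a polynomial. If $\mu<0$, then $h(\mu u+b)=o(e^u)$ as $u\to-\infty$, so $h(u)=-g(u)+o(e^u)$. This contradicts the expansion $h(u)=-u^2/2-\log|u|+O(1)$ for the probit link, and $h(u)=u-e^u/2+o(e^u)$ for the complementary log-log link.

Hence $\mu>0$. Then $g(u)\to0$ as $u\to+\infty$, so $g=0$. Since $h$ is strictly increasing, $\mu=1$ and $b=0$. The end of Step 4 gives $\psi=\mathrm{id}$. ∎
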